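# Bounded KKT Multipliers in Fractional Programming with Nonsmooth Equality Constraints

Claude

*Autonomous unpublished manuscript*

We consider a local solution of a Lipschitz fractional program. The objective and the inequalities are described by bounded semi-regular convexificators, and the set constraint is closed and has a Clarke tangent cone with nonempty interior. For smooth equations, a Mangasarian-Fromovitz condition is known to hold exactly when the Karush-Kuhn-Tucker (KKT) multiplier set is nonempty and bounded. We allow the equations to be only locally Lipschitz, and introduce a weaker constraint qualification based on solvability under continuous perturbations. It yields KKT multipliers, although it implies neither an error bound nor calmness. When the multiplier set formed with the Clarke subdifferential of the equations is bounded, the qualification is necessary and sufficient for this set to contain a limit of multipliers of perturbed problems, and also for Lipschitz continuity of the local value function. These two properties refer to a majorizing model, which may be taken to be the problem itself for Clarke subdifferentials and a strict solution. Examples show that the smooth equivalence cannot be carried over literally.

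***Keywords**: Fractional programming, KKT multiplier, Nonsmooth equality constraint, Convexificator, Topological degree.*

## 1. Introduction

Gauvin [8] proved that the multiplier set at a local solution of a smooth program is nonempty and bounded if and only if the Mangasarian-Fromovitz condition holds. Nguyen, Strodiot and Mifflin [16] extended this to Lipschitz objectives and inequalities with continuously differentiable equations. Related results appear in [2, 13, 17]. Ansari Ardali [1, Theorem 2.4] obtained the equivalence for fractional programs with a set constraint, using the convexificators of [6, 12]. The equations in [1] are again continuously differentiable. This makes the multiplier set convex, and the necessity proof consists in adding abnormal multipliers to a given multiplier.

For Lipschitz equations the multiplier set need not be convex, and the standard results give sufficient conditions. Multipliers exist if the problem is calm or has no nonzero abnormal multiplier [5]. For a convex set constraint, Ioffe [11] proved the underlying multiplier rule with the Michel-Penot subdifferential. Lipschitz continuity of the value function follows from the absence of abnormal multipliers (Rockafellar [21]), from quasinormality (Ye and Zhang [23]), or, in a given direction, from directional conditions (Bai and Ye [3]).

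The purpose of this paper is to extend the theorem of [1] to Lipschitz equations. We take the set constraint to be closed and keep the other hypotheses of [1]. Two obstacles determine the form of the extension. No condition on the constraints alone is equivalent to nonemptiness and boundedness of the multiplier set (Example 3.10). Also, a nonempty bounded multiplier set may have no relation to the perturbed problems (Example 3.11). We therefore single out the *attainable* multipliers, which are limits of multipliers at solutions of perturbations of a majorizing model. We introduce a qualification (CQ3) that depends only on the constraints, and prove the following in Theorem 3.8.

- (CQ3) yields a multiplier, with an explicit bound on its equality part, even for the Michel-Penot subdifferential of the equations.
- If, for a single objective, an attainable multiplier lies in a bounded connected component of the multiplier set, then (CQ3) holds.
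- If the multiplier set is bounded, then (CQ3) is equivalent to the existence of an attainable multiplier, to calmness of the model, and to Lipschitz continuity of its value function.

In the last two statements the equations enter through the Clarke subdifferential. Calmness is not assumed, and abnormal multipliers are allowed. The theorem applies to problems in which quasinormality and the error bound both fail. The theorem of [1] is recovered in Corollary 3.9.

Several of our tools are classical. Condition (CQ3) is a quantitative form of the notion of a stable value [10]. Brouwer's theorem was used for multiplier rules by Halkin [9]. Descent directions are patched together as in Chang [4], and compact components are isolated for a degree argument as in Rabinowitz [18]. The link between multipliers and subgradients of the value function is due to [5, 21]. To our knowledge, the new step is to attach a degree to a part of the multiplier set and to evaluate it in two ways: from the constraints alone (Lemma 3.6), and from a single perturbed solution (Lemma 3.7).

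Section 2 collects notation and the results that we quote. Section 3 contains the qualification, the main theorem and the examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $co$ for the convex hull, and $s^+=\max\{s,0\}$. The Clarke tangent and normal cones are $T^C(S,x)$ and $N^C(S,x)$. For a bounded open set $\Omega\subset\mathbb R^q$, $\deg(\psi,\Omega)$ is the Brouwer degree of $\psi$ at the value $0$. "Component" means connected component.

Let $\psi:\mathbb R^n\to\mathbb R$ be Lipschitz near $x$, with upper and lower Dini derivatives $\psi^+(x;d)$ and $\psi^-(x;d)$. Following [6], closed sets $\partial^*\psi(x)$ and $\partial_*\psi(x)$ are called an *upper* and a *lower semi-regular convexificator* if, respectively,
$$\psi^+(x;d)\le\sup_{\xi\in\partial^*\psi(x)}\langle\xi,d\rangle,\qquad \psi^-(x;d)\ge\inf_{\xi\in\partial_*\psi(x)}\langle\xi,d\rangle\qquad\forall d\in\mathbb R^n .$$
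The Clarke and Michel-Penot derivatives [5, 15] are
$$\psi^\circ(x;d)=\limsup_{z\to x,\ t\downarrow0}\frac{\psi(z+td)-\psi(z)}t,\qquad
\psi^\diamond(x;d)=\sup_{z\in\mathbb R^n}\limsup_{t\downarrow0}\frac{\psi(x+tz+td)-\psi(x+tz)}t .$$
They satisfy $\psi^+\le\psi^\diamond\le\psi^\circ$, and they are the support functions of compact convex sets $\partial_C\psi(x)\supset\partial^\diamond\psi(x)$. The function $\psi^\circ$ is upper semicontinuous in $(x,d)$. If $\psi$ is differentiable at $x$, then $\partial^\diamond\psi(x)=\{\nabla\psi(x)\}$. For a continuously differentiable function the same is true of $\partial_C\psi(x)$.

Let $v$ be lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$ and finite at $u$. We write $\zeta\in\hat\partial v(u)$ if $v(w)\ge v(u)+\langle\zeta,w-u\rangle-o(|w-u|)$. The set $\partial v(u)$ consists of the limits of sequences $\zeta_\nu\in\hat\partial v(u_\nu)$ with $u_\nu\to u$ and $v(u_\nu)\to v(u)$.

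We use the following known results.

- **(F1)** [20]. If $S$ is closed, $\bar x\in S$ and $d\in\operatorname{int}T^C(S,\bar x)$, then there is $\varepsilon>0$ such that $x+td'\in S$ for all $x\in S\cap B(\bar x,\varepsilon)$, $d'\in B(d,\varepsilon)$ and $t\in[0,\varepsilon]$.
- **(F2)** [7]. If finitely many real convex functions are never all negative on a nonempty convex set, then some convex combination of them is nonnegative on that set.
- **(F3)** [22, 8.32 and 9.13]. Let $v$ be lower semicontinuous with $v(0)=0$. If $v(u)\ge-r|u|$ near $0$ for some $r$, then $\partial v(0)\neq\emptyset$. If every sequence $\zeta_\nu\in\hat\partial v(u_\nu)$ with $u_\nu\to0$ and $v(u_\nu)\to0$ is bounded, then $v$ is finite and Lipschitz near $0$.
- **(F4)** (Hopf; see [14]). Let $\Omega\subset\mathbb R^q$ be bounded, open and connected. If a continuous map $\psi:\overline\Omega\to\mathbb R^q$ has no zero on $\partial\Omega$ and $\deg(\psi,\Omega)=0$, then $\psi|_{\partial\Omega}$ extends to a continuous map $\overline\Omega\to\mathbb R^q\setminus\{0\}$.
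- **(F5)** (Šura-Bura; see [19]). Let $E_0$ be a bounded component of a closed set $E\subset\mathbb R^q$, and let $U\supset E_0$ be open. Then there is a compact set $E_1\subset E$, relatively open in $E$, with $E_0\subset E_1\subset U$.

The next lemma is a standard majorization argument.

**Lemma 2.1.** Let $\psi$ be Lipschitz near $\bar x$ with $\psi(\bar x)=0$. Suppose that $\psi^+(\bar x;\cdot)\le\sigma$, where $\sigma$ is the support function of a compact convex set $C$. Then $\psi(x)\le\sigma(x-\bar x)+o(|x-\bar x|)$. Moreover, near $\bar x$ there is a Lipschitz function $\hat\psi\ge\psi$ with $\hat\psi(\bar x)=0$ and $\partial_C\hat\psi(\bar x)\subset C$.

**Proof.** The quotients $\psi(\bar x+td)/t$ are Lipschitz in $d$, uniformly for small $t$. Hence the bound on their upper limit is uniform on the unit sphere. Thus the nondecreasing function
$$\alpha(s)=\sup_{0<|x-\bar x|\le s}\frac{(\psi(x)-\sigma(x-\bar x))^+}{|x-\bar x|}$$
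tends to $0$ as $s\downarrow0$. Put $\hat\psi(x)=\sigma(x-\bar x)+\int_0^{2|x-\bar x|}\alpha(s)\,ds$. The integral is at least $|x-\bar x|\,\alpha(|x-\bar x|)$, and its Lipschitz constant on $B(\bar x,s)$ is at most $2\alpha(2s)$. Both assertions follow. ∎

## 3. Main Results

We study the problem
$$(\mathrm P)\qquad\min\ \varphi(x)=\frac{f(x)}{g(x)}\quad\text{s.t.}\quad k_i(x)\le0\ \ (i=1,\dots,m),\quad h(x)=0,\quad x\in S,$$
where $h=(h_1,\dots,h_q)$. Inactive inequalities are assumed continuous at the point $\bar x$ under study. They play no role locally and have zero multipliers, so we discard them and assume that $k_i(\bar x)=0$ for all $i$. We allow $m=0$ and take $q\ge1$. A problem without equations is covered by adding a variable $s$ and the equation $s=0$.

The following assumptions are in force in all the results below.

**(H)** The point $\bar x$ is a local solution of (P), with $f(\bar x)\ge0$ and $g(\bar x)>0$. The functions $f,g,k_i,h$ are Lipschitz near $\bar x$. The sets $\partial^*f(\bar x)$ and $\partial^*k_i(\bar x)$ are bounded upper semi-regular convexificators, and $\partial_*g(\bar x)$ is a bounded lower semi-regular convexificator. The set $S$ is closed and $\operatorname{int}T^C(S,\bar x)\ne\emptyset$.

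Put
$$C_0=co\,\partial^*f(\bar x)-\varphi(\bar x)\,co\,\partial_*g(\bar x),\qquad C_i=co\,\partial^*k_i(\bar x),\qquad \ell=\max_{\xi\in C_0}|\xi| ,$$
and let $\sigma_i$ be the support function of $C_i$ for $i=0,\dots,m$. The KKT multiplier set $\Lambda(\bar x)$ consists of all $(\mu,\lambda)\in\mathbb R^m_+\times\mathbb R^q$ such that
$$0\in C_0+\sum_{i=1}^m\mu_iC_i+\partial_C\langle\lambda,h\rangle(\bar x)+N^C(S,\bar x).$$
Replacing $\partial_C$ by $\partial^\diamond$ defines a subset $\Lambda^\diamond(\bar x)$. For continuously differentiable $h$, both sets equal the multiplier set of [1].

Write $a(\lambda,d)=\langle\lambda,h\rangle^\circ(\bar x;d)$ and $a^\diamond(\lambda,d)=\langle\lambda,h\rangle^\diamond(\bar x;d)$. These functions are sublinear in each variable and bounded by a multiple of $|\lambda||d|$, so they are continuous. By separation, $(\mu,\lambda)\in\Lambda(\bar x)$ if and only if $\mu\geq0$ and
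$$\sigma_0(d)+\sum_{i=1}^m\mu_i\sigma_i(d)+a(\lambda,d)\ge0\qquad\forall d\in T^C(S,\bar x).\tag1$$
It suffices to test interior directions. The same description holds for $\Lambda^\diamond(\bar x)$ with $a^\diamond$, so both sets are closed.

Define the open convex cone
$$T_0=\{d\in\operatorname{int}T^C(S,\bar x):\ \sigma_i(d)<0,\ i=1,\dots,m\}.$$
The qualification (CQ2) of [1] requires that $\nabla h(\bar x)$ be surjective and that $\nabla h(\bar x)d=0$ for some $d\in T_0$. Our replacement uses no derivative of $h$.

**Definition 3.1.** For $b,t>0$ let
$$Z(b,t)=\{x\in S:\ |x-\bar x|\le t,\ \ \sigma_i(x-\bar x)\le-bt,\ i=1,\dots,m\}.$$
We say that **(CQ3)** holds at $\bar x$, with constant $b$, if the following two conditions are met.

1. Some $d\in T^C(S,\bar x)$ satisfies $\sigma_i(d)<0$ for $i=1,\dots,m$.
2. There are arbitrarily small $t>0$ such that, for every continuous $e:Z(b,t)\to B(0,bt)\subset\mathbb R^q$, the equation $h(x)=e(x)$ has a solution in $Z(b,t)$.

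The first condition is (CQ1) of [1]. Under (H) it means that $T_0\ne\emptyset$. Neither condition involves the objective.

A convexificator at $\bar x$ does not control derivatives at nearby points. To discuss perturbations, we therefore pass to majorants that do have such control. Let $\Phi=g(\bar x)(\varphi-\varphi(\bar x))$. A *model* of (P) consists of functions $F,G_1,\dots,G_m$, Lipschitz near $\bar x$ and vanishing at $\bar x$, such that:

- $F\ge\Phi$ and $G_i\ge k_i$ near $\bar x$;
- $\partial_CF(\bar x)\subset C_0$ and $\partial_CG_i(\bar x)\subset C_i$;
- $\bar x$ is a strict local minimizer of $F$ subject to $G\le0$, $h=0$, $x\in S$.

A model always exists. Indeed,
$$\Phi-(f-\varphi(\bar x)g)=\Big(\frac{g(\bar x)}g-1\Big)\big(f-\varphi(\bar x)g\big)$$
has Lipschitz constant $O(s)$ on $B(\bar x,s)$, so $\Phi^+(\bar x;\cdot)\le\sigma_0$. We may thus apply Lemma 2.1 to $\Phi$ and the $k_i$, and add $|x-\bar x|^2$ to the majorant of $\Phi$. If the convexificators are the Clarke subdifferentials and $\bar x$ is a strict local solution, then $F=\Phi$, $G=k$ is a model. This is (P) itself with a normalized objective.

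Fix any model and put $H=(G,h)$. Choose $\delta,\kappa>0$ such that $F$ and $H$ are $\kappa$-Lipschitz on $B(\bar x,\delta)$ and $\bar x$ is the only minimizer of the model in $X=S\cap B(\bar x,\delta)$. For $u=(u',u'')\in\mathbb R^m\times\mathbb R^q$ consider
$$(\mathrm P_u)\qquad v(u)=\min\{F(x):\ x\in X,\ G(x)\le u',\ h(x)=u''\},$$
with $v(u)=+\infty$ if the problem is infeasible. Then $v(0)=0$. By compactness, $v$ is lower semicontinuous, and solutions of $(\mathrm P_{u_\nu})$ tend to $\bar x$ whenever $u_\nu\to0$ and $v(u_\nu)\to0$. The model is *calm* if $v(u)\ge-r|u|$ near $0$ for some $r$.

**Definition 3.2.** Let $x$ solve $(\mathrm P_u)$. A vector $y=(\mu,\lambda)$ is a *Fréchet multiplier* at $x$ if $\mu\ge0$, $\langle\mu,G(x)-u'\rangle=0$, and
$$F(z)+\langle y,H(z)\rangle\ge F(x)+\langle y,H(x)\rangle-o(|z-x|)\qquad\text{as }z\to x\text{ in }S.$$
A vector is an *attainable multiplier* if it is a limit of Fréchet multipliers at solutions $x_\nu$ of $(\mathrm P_{u_\nu})$, where $(x_\nu,u_\nu)\to(\bar x,0)$. The set of these vectors is denoted by $\Lambda_a(\bar x)$.

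In particular, a Fréchet multiplier at $\bar x$ is attainable.

We need five lemmas. Let $\pi:\Lambda(\bar x)\to\mathbb R^q$ be the projection $(\mu,\lambda)\mapsto\lambda$, and put $E=\pi(\Lambda(\bar x))$ and $E^\diamond=\pi(\Lambda^\diamond(\bar x))$. By a *field* we mean a continuous map $d:\mathbb R^q\to\mathbb R^n$ whose range lies in a compact subset of $T_0\cap B(0,1)$.

**Lemma 3.3.** If $T_0=\emptyset$, then $\Lambda(\bar x)$ has no bounded component. If $T_0\ne\emptyset$, then the following hold.

(a) $E=\{\lambda:\ \sigma_0(d)+a(\lambda,d)\ge0\ \ \forall d\in T_0\}$. In particular, $E$ is closed.

(b) The components of $\Lambda(\bar x)$ are the sets $\pi^{-1}(E_0)$, where $E_0$ is a component of $E$. Such a set is bounded if and only if $E_0$ is bounded.

(c) If $\Sigma$ is compact and disjoint from $E$, then some field satisfies $\sigma_0(d(\lambda))+a(\lambda,d(\lambda))<0$ on $\Sigma$.

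The same statements hold for $\Lambda^\diamond(\bar x)$, $E^\diamond$ and $a^\diamond$, and for any nonempty compact convex set in place of $C_0$.

**Proof.** If $T_0=\emptyset$, then $m\geq 1$, and (F2) gives a nonzero $\theta\in\mathbb R^m_+$ with $\sum\theta_i\sigma_i\ge0$ on $\operatorname{int}T^C(S,\bar x)$. By (1), every multiplier is the origin of a ray of multipliers with direction $(\theta,0)$.

Now let $T_0\neq\emptyset$.

(a) The inclusion "$\subset$" follows from (1). Conversely, let $\lambda$ belong to the right side. Apply (F2) to $\sigma_0+a(\lambda,\cdot),\sigma_1,\dots,\sigma_m$ on $\operatorname{int}T^C(S,\bar x)$. The first weight is positive because $T_0\ne\emptyset$. Dividing by it gives (1).

(b) Testing (1) with one vector of $T_0$ gives $|\mu|\le c(1+|\lambda|)$ on $\Lambda(\bar x)$ for some $c$. This proves the assertion on boundedness, and shows that $\pi$ maps closed sets to closed sets. The fibers of $\pi$ are convex. Hence a partition of $\pi^{-1}(E_0)$ into two nonempty closed sets would project to such a partition of $E_0$. Thus $\pi^{-1}(E_0)$ is connected, and it is a component by continuity of $\pi$.

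(c) By (a), each $\lambda\in\Sigma$ admits $d_\lambda\in T_0\cap B(0,1)$ such that $\sigma_0(d_\lambda)+a(\lambda',d_\lambda)<0$ for $\lambda'$ in an open neighborhood of $\lambda$. Cover $\Sigma$ by finitely many of these neighborhoods. Add the set $\mathbb R^q\setminus\Sigma$, with an arbitrary vector of $T_0\cap B(0,1)$. Combine the vectors by a subordinate partition of unity. Convexity in $d$ gives the assertion. ∎

**Lemma 3.4.** If $x$ solves $(\mathrm P_u)$, $|x-\bar x|<\delta$ and $-y\in\hat\partial v(u)$, then $y$ is a Fréchet multiplier at $x$. Moreover, $-\partial v(0)\subset\Lambda_a(\bar x)\subset\Lambda(\bar x)$.

**Proof.** A point $z\in S$ near $x$ is feasible for the parameter $u+H(z)-H(x)$. Therefore
$$F(z)\ge v\big(u+H(z)-H(x)\big)\ge F(x)-\langle y,H(z)-H(x)\rangle-o(|z-x|).$$
Increasing $u'_i$ does not increase $v$, so $\mu_i\ge0$. If $G_i(x)<u'_i$, a small decrease of $u'_i$ does not increase $v$ either, so $\mu_i=0$. This proves the first assertion, and hence the first inclusion.

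Let $y_\nu\to y$ and $x_\nu\to\bar x$ be as in Definition 3.2, and let $d\in\operatorname{int}T^C(S,\bar x)$. By (F1), for large $\nu$,
$$0\le(F+\langle y_\nu,H\rangle)^\circ(x_\nu;d)\le(F+\langle y,H\rangle)^\circ(x_\nu;d)+\kappa|y_\nu-y||d|.$$
Upper semicontinuity gives $(F+\langle y,H\rangle)^\circ(\bar x;d)\ge0$, which implies (1). ∎

We record three facts for repeated use. Put
$$L_\lambda=F+\langle\lambda,h\rangle,\qquad D=\{x\in X:\ G(x)\le0\}.$$
First, optimality of $\bar x$ gives
$$z\in D\ \text{ and }\ L_\lambda(z)<0\ \text{ for some }\lambda\quad\Longrightarrow\quad h(z)\ne0.\tag2$$

Second, for each compact $Q\subset T_0$ there are $\tau_0,c_0>0$ such that
$$x+\tau d\in X,\qquad G_i(x+\tau d)\le G_i(x)-c_0\tau\quad(i=1,\dots,m)\tag3$$
whenever $x\in S\cap B(\bar x,\tau_0)$, $d\in Q$ and $0\le\tau\le\tau_0$. For $d$ near a given point of $Q$, this follows from (F1), the inequality $G_i^\circ(\bar x;\cdot)\le\sigma_i$ and the Lipschitz property. A finite covering of $Q$ gives (3).

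Third, as $t\downarrow0$,
$$L_\lambda(\bar x+tz+tw)-L_\lambda(\bar x+tz)\le t\big(\sigma_0(w)+a^\diamond(\lambda,w)\big)+o(t),\tag4$$
uniformly for $(z,w,\lambda)$ in bounded sets. For a fixed triple this follows from the definitions. It is uniform because the difference quotients are Lipschitz in $(z,w,\lambda)$ on bounded sets, with a constant independent of small $t$, and the bound is continuous.

Given a field $d$, define
$$\psi_{x,\tau}(\lambda)=h(x)-h(x+\tau d(\lambda)),\qquad \psi_\tau(\lambda)=\psi_{\bar x,\tau}(\lambda)=-h(\bar x+\tau d(\lambda)).$$

**Lemma 3.5.** Let $d$ be a field, let $\Omega\subset\mathbb R^q$ be bounded and open, and let $c>0$. Suppose that, for all small $\tau>0$, we have $|\psi_\tau|\ge c\tau$ on $\partial\Omega$ and $\deg(\psi_\tau,\Omega)\ne0$. Then (CQ3) holds.

**Proof.** Since a field exists, $T_0\neq\emptyset$. Choose $b\in(0,c)$ with $\sigma_i(d(\lambda))\le-b$ for all $\lambda$ and all $i\ge1$. For small $\tau$, (3) shows that $z(\lambda)=\bar x+\tau d(\lambda)$ lies in $Z(b,\tau)$ for every $\lambda$. Let $e$ be continuous on this set with $|e|\le b\tau$. The map $e\circ z-h\circ z$ differs from $\psi_\tau$ by less than $c\tau$. It therefore has the same nonzero degree, and so it has a zero. ∎

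The next lemma goes in the opposite direction. If the degree vanished, optimality of $\bar x$ would allow us to remove all zeros of $h$ in $Z(b,t)$ by a small perturbation.

**Lemma 3.6.** Let (CQ3) hold with constant $b$. Let $\Omega\supset B(0,\ell/b)$ be bounded, open and connected, and let $d$ be a field with
$$\sigma_0(d(\lambda))+a^\diamond(\lambda,d(\lambda))<0\qquad\forall\lambda\in\partial\Omega .$$
Then there are arbitrarily small $\tau>0$ for which $\deg(\psi_\tau,\Omega)$ is defined and nonzero.

**Proof.** *Step 1: constants.* By continuity there are $\eta,\beta>0$ such that
$$\sigma_0(d(\lambda))+a^\diamond(\lambda,d(\lambda))\le-\beta\quad\text{on the compact set }\ \Sigma=\{\lambda\notin\Omega:\ \operatorname{dist}(\lambda,\Omega)\le\eta\}.$$
Choose $R_0>\ell/b$ with $B(0,R_0)\subset\Omega$, and choose $R_1$ with $|\lambda|<R_1$ on $\Omega\cup\Sigma$. Take $0<b_0<b_1<b$ with $R_0b_0>\ell$. Let $\rho:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with
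$$\rho(0)=0,\qquad\rho(b_0)=R_0,\qquad\rho(b_1)=R_1 .$$
Take $M$ so large that $M\beta>\kappa(1+R_1)$ and that the closed $1/M$-neighborhood $Q$ of the range of $d$ lies in $T_0$.

Let $t$ be one of the numbers in Definition 3.1, small enough for the estimates below, and put $Z=Z(b,t)$. Lemma 2.1, applied to $G_i$ and $F$, gives $Z\subset D$ and $F\le\ell t+o(t)$ on $Z$. By (3) and (4),
$$\bar x+Mt\,d(\lambda)\in D,\qquad L_\lambda(\bar x+Mt\,d(\lambda))\le-M\beta t+o(t)\qquad\forall\lambda\in\Sigma.\tag5$$
By (2), $\psi_{Mt}$ has no zero on $\partial\Omega\subset\Sigma$. We shall prove that $\deg(\psi_{Mt},\Omega)\neq0$.

*Step 2: paths on which $h$ does not vanish.* Define a continuous map on $Z$ by
$$\lambda(x)=-\rho\Big(\frac{|h(x)|}t\Big)\frac{h(x)}{|h(x)|},\qquad\text{with }\lambda(x)=0\text{ if }h(x)=0 .$$
Let $x\in Z$ be such that $\lambda=\lambda(x)\in\Sigma$. Then $|\lambda|>R_0$, so $|h(x)|>b_0t$ and
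$$L_\lambda(x)=F(x)-|\lambda||h(x)|\le(\ell-R_0b_0)t+o(t).\tag6$$
Let $\gamma_x:[0,1]\to\mathbb R^n$ be affine on $[0,\frac12]$ and on $[\frac12,1]$, with
$$\gamma_x(0)=\bar x+Mt\,d(\lambda),\qquad\gamma_x(\tfrac12)=x+Mt\,d(\lambda),\qquad\gamma_x(1)=x .$$

Points of the first segment have the form $\bar x+Mt\,d'$ with $d'\in Q$, so they lie in $D$ by (3). They are within distance $t$ of $\gamma_x(0)$. By (5), on this segment
$$L_\lambda\le\big(\kappa(1+R_1)-M\beta\big)t+o(t)<0 .$$
Points of the second segment have the form $x+st\,d(\lambda)$ with $0\le s\le M$, so they also lie in $D$ by (3). By (4) and (6), on this segment
$$L_\lambda\le(\ell-R_0b_0)t-s\beta t+o(t)<0 .$$
All error terms are uniform in $x$ and $s$. By (2), $h$ has no zero on $\gamma_x$.

*Step 3: removal of the zeros.* Suppose that $\deg(\psi_{Mt},\Omega)=0$. By (F4) there is a continuous map $\chi:\overline\Omega\to\mathbb R^q\setminus\{0\}$ with $\chi(\lambda)=h(\bar x+Mt\,d(\lambda))$ on $\partial\Omega$. For $x\in Z$ put
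$$p(x)=\begin{cases}\chi(\lambda(x)),&\lambda(x)\in\overline\Omega,\\[2pt] h\big(\gamma_x(\operatorname{dist}(\lambda(x),\Omega)/\eta)\big),&\lambda(x)\in\Sigma,\\[2pt] h(x),&\operatorname{dist}(\lambda(x),\Omega)\ge\eta .\end{cases}$$
The three cases define closed sets covering $Z$, and the formulas agree on their overlaps. Thus $p$ is continuous. It has no zero: this follows from Step 2 in the second case, and from $\lambda(x)\ne0$ in the third. If $|h(x)|\ge b_1t$, then $|\lambda(x)|\ge R_1$, and so $p(x)=h(x)$.

Let $\Pi$ be the nearest point projection onto $B(0,b_1t)$, and set
$$e(x)=\Pi(h(x))-(b-b_1)\,t\,\frac{p(x)}{|p(x)|}.$$
Then $e$ is continuous and $|e|\le bt$. Where $|h|\le b_1t$, the vector $h-e$ is a positive multiple of $p$. Elsewhere it is a positive multiple of $h$. Hence $h=e$ has no solution in $Z$, contrary to (CQ3). ∎

We now compute the same degree from a solution of a perturbed problem.

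**Lemma 3.7.** Let $T_0\ne\emptyset$, and let $\Omega$ be a nonempty bounded open set with $\partial\Omega\cap E=\emptyset$. Let $d$ be a field given by Lemma 3.3(c) for $\Sigma=\partial\Omega$. Then $\iota=\deg(\psi_\tau,\Omega)$ is defined and constant for small $\tau>0$, and the following hold.

(a) If $\pi(\Lambda_a(\bar x))$ meets $\Omega$, then $\iota=1$.

(b) If $\iota\ne0$, then $v$ is finite and Lipschitz near $0$, $\ \emptyset\ne\pi(\Lambda_a(\bar x))\subset\Omega$, and (CQ3) holds.

**Proof.** There is $\beta>0$ with $L_\lambda^\circ(\bar x;d(\lambda))\le-2\beta$ on $\partial\Omega$. The quotients $(L_\lambda(x+\tau w)-L_\lambda(x))/\tau$ are uniformly Lipschitz in $(\lambda,w)$ on bounded sets. By compactness of $\partial\Omega$ there is therefore $\tau_0>0$ such that
$$L_\lambda(x+\tau d(\lambda))-L_\lambda(x)\le-\beta\tau\qquad(\lambda\in\partial\Omega,\ |x-\bar x|\le\tau_0,\ 0<\tau\le\tau_0).\tag7$$
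Decrease $\tau_0$ so that (3) also holds on the closure of the range of $d$.

Let $x\in B(\bar x,\tau_0)$ solve some $(\mathrm P_u)$. Suppose that $\psi_{x,\tau}(\lambda)=0$ with $\lambda\in\partial\Omega$ and $0<\tau\le\tau_0$. Then $x+\tau d(\lambda)$ is feasible for $(\mathrm P_u)$ by (3), and has a smaller value of $F$ by (7). This is impossible. Hence $\deg(\psi_{x,\tau},\Omega)$ is defined, and by homotopy it is independent of $\tau\in(0,\tau_0]$. Taking $x=\bar x$ defines $\iota$.

We have $|\psi_{x,\tau_0}-\psi_{\bar x,\tau_0}|\le2\kappa|x-\bar x|$. Consequently there is $\varepsilon\in(0,\tau_0]$ such that every solution $x\in B(\bar x,\varepsilon)$ of any $(\mathrm P_u)$ satisfies
$$\deg(\psi_{x,\tau},\Omega)=\iota\qquad\forall\tau\in(0,\tau_0].$$

Let $(\mu^*,\lambda^*)$ be a Fréchet multiplier at such a solution. By Definition 3.2 and (3), uniformly in $\lambda$,
$$L_{\lambda^*}(x+\tau d(\lambda))-L_{\lambda^*}(x)\ge c_0\tau\sum_i\mu_i^*-o(\tau).\tag8$$
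Subtracting (7) from (8), we find for small $\tau$ that
$$\langle\lambda-\lambda^*,\psi_{x,\tau}(\lambda)\rangle\ge\beta\tau-o(\tau)>0\qquad\forall\lambda\in\partial\Omega .$$
Thus $\lambda^*\notin\partial\Omega$, and the linear homotopy from $\psi_{x,\tau}$ to $\lambda\mapsto\lambda-\lambda^*$ has no zero on $\partial\Omega$. We conclude that
$$\iota=1\ \text{ if }\lambda^*\in\Omega,\qquad\iota=0\ \text{ if }\lambda^*\notin\Omega.\tag9$$
Since $\Omega$ is open, (9) proves (a).

Now suppose that $\iota\ne0$. By (9), all these Fréchet multipliers have $\lambda^*\in\Omega$. By (8), they satisfy $c_0\sum_i\mu_i^*\le\kappa(1+|\lambda^*|)$, so they form a bounded set. Lemma 3.4 and (F3) show that $v$ is Lipschitz near $0$, say with constant $r$, and that $\Lambda_a(\bar x)\ne\emptyset$. Also $\pi(\Lambda_a(\bar x))\subset\overline\Omega\cap E\subset\Omega$.

Finally, let $R=\max_{\partial\Omega}|\lambda|$. For $\lambda\in\partial\Omega$ and small $\tau$, the point $z=\bar x+\tau d(\lambda)$ lies in $D$. Hence $F(z)\ge v(0,h(z))\ge-r|h(z)|$. By (7),
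$$-(r+R)|h(z)|\le L_\lambda(z)\le-\beta\tau .$$
Lemma 3.5 applies with $c=\beta/(r+R)$ and gives (CQ3). ∎

We can now state and prove the main theorem.

**Theorem 3.8.** Assume (H), and fix any model of (P).

(a) If (CQ3) holds with constant $b$, then there is $(\mu,\lambda)\in\Lambda^\diamond(\bar x)\subset\Lambda(\bar x)$ with $|\lambda|\le\ell/b$.

(b) If a bounded component $\Gamma$ of $\Lambda(\bar x)$ contains an attainable multiplier, then (CQ3) holds, $v$ is finite and Lipschitz near $0$, and $\Lambda_a(\bar x)\subset\Gamma$.

(c) Suppose that (CQ3) holds with constant $b$ and that every component of $\Lambda(\bar x)$ meeting $\{|\lambda|\le\ell/b\}$ is bounded. Then some bounded component contains an attainable multiplier.

(d) If $\Lambda(\bar x)$ is bounded (possibly empty), then the following are equivalent.

- (i) (CQ3) holds at $\bar x$.
- (ii) $\Lambda(\bar x)$ contains an attainable multiplier.
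- (iii) The model is calm.
- (iv) The value function $v$ is finite and Lipschitz near $0$.

**Proof.** (a) Suppose that the closed set $E^\diamond$ misses $B(0,\ell/b)$. Then it misses the closure of a slightly larger open ball $\Omega$. Lemma 3.3(c) gives a field with $\sigma_0(d(\lambda))+a^\diamond(\lambda,d(\lambda))<0$ on all of $\overline\Omega$. By (2), (3) and (4), $\psi_\tau$ has no zero in $\overline\Omega$ for small $\tau$. Its degree is then zero, contrary to Lemma 3.6.

(b) By Lemma 3.3, $T_0\ne\emptyset$ and $E_0=\pi(\Gamma)$ is a bounded component of $E$. Let $U\supset E_0$ be open, and take $E_1$ from (F5). The set $E\setminus E_1$ is closed. Hence, for small $\eta>0$, the open $\eta$-neighborhood $\Omega$ of $E_1$ satisfies $\Omega\subset U$ and $\partial\Omega\cap E=\emptyset$.

Lemma 3.7(a) gives $\iota=1$. Lemma 3.7(b) then gives (CQ3), the Lipschitz property, and $\pi(\Lambda_a(\bar x))\subset U$. Since $U$ is arbitrary, $\Lambda_a(\bar x)\subset\pi^{-1}(E_0)=\Gamma$.

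(c) Put $B_0=B(0,\ell/b)$. By Lemma 3.3(b) and (F5), every point of the compact set $E\cap B_0$ lies in a compact, relatively open subset of $E$. A finite union $E_1$ of such sets contains $E\cap B_0$. The compact set $B_0\cup E_1$ is disjoint from the closed set $E\setminus E_1$. It therefore has a bounded open neighborhood $W$ whose closure misses $E\setminus E_1$.

Let $\Omega$ be the component of $W$ containing $B_0$. Then $\partial\Omega\subset\partial W$ misses $E$. Take a field as in Lemma 3.7. Since $a^\diamond\le a$, Lemma 3.6 applies to it and gives $\iota\ne0$. By Lemma 3.7(b), some attainable multiplier has $\lambda\in\Omega\cap E\subset E_1$. As $E_1$ is open and closed in $E$, it contains the component of $\lambda$. Lemma 3.3(b) finishes the proof of (c).

(d) The implication **(i) ⇒ (ii)** follows from (c). The implications **(ii) ⇒ (i)** and **(ii) ⇒ (iv)** follow from (b). The implication **(iv) ⇒ (iii)** is immediate, and **(iii) ⇒ (ii)** follows from (F3) and Lemma 3.4. ∎

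To compare this with earlier results, consider the absence of nonzero abnormal multipliers:
$$\mu\ge0,\quad0\in\sum_{i=1}^m\mu_iC_i+\partial^\diamond\langle\lambda,h\rangle(\bar x)+N^C(S,\bar x)\quad\Longrightarrow\quad(\mu,\lambda)=0.\tag{N}$$

**Corollary 3.9.** Assume (H). Then (N) implies (CQ3). If $h$ is differentiable at $\bar x$, then (CQ2) is equivalent to (N), and it holds if and only if $\Lambda^\diamond(\bar x)$ is nonempty and bounded.

**Proof.** Condition (N) says that the set $\Lambda^\diamond(\bar x)$ formed with $C_0=\{0\}$ equals $\{0\}$. By Lemma 3.3, $T_0\ne\emptyset$, and some field satisfies $a^\diamond(\lambda,d(\lambda))\le-2\beta<0$ for $|\lambda|=1$. Estimate (4), with $F=0$ and $\sigma_0=0$, gives $\langle\lambda,\psi_\tau(\lambda)\rangle\ge\beta\tau$ on the unit sphere for small $\tau$. Hence $\psi_\tau$ has degree one on the open unit ball, and Lemma 3.5 gives (CQ3).

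Let $h$ be differentiable at $\bar x$, so that $a^\diamond(\lambda,d)=\langle\lambda,\nabla h(\bar x)d\rangle$. Under (N), the field above shows that the convex cone $\nabla h(\bar x)T_0$ lies in no closed half-space through $0$. It is therefore all of $\mathbb R^q$, which gives (CQ2).

Conversely, assume (CQ2), and let $(\mu,\lambda)$ satisfy the premise of (N). Testing with the direction in (CQ2) gives $\mu=0$. The linear function $\langle\lambda,\nabla h(\bar x)\,\cdot\rangle$ is then nonnegative on $T^C(S,\bar x)$ and vanishes at an interior point. So it vanishes identically, and $\lambda=0$.

By (1), $\Lambda^\diamond(\bar x)$ is defined by linear inequalities in $(\mu,\lambda)$. When it is nonempty, its recession cone consists exactly of the pairs in the premise of (N). Thus a nonempty $\Lambda^\diamond(\bar x)$ is bounded if and only if (N) holds. Finally, (N) gives nonemptiness by Theorem 3.8(a). ∎

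For continuously differentiable $h$, the last assertion is Theorem 2.4 of [1].

The following examples show what Theorem 3.8 adds and why its restrictions are needed. In each of them $\bar x=0$, $m=0$, $g\equiv1$ and $f=1+F$ with $F$ smooth. We take $C_0=\{\nabla F(0)\}$, and the problem is its own model.

**Example 3.10.** Let $S=\mathbb R^3$ and
$$F(x)=-x_1-x_2-2x_3+|x|^2,\qquad h(x)=\big(x_3+\alpha_1(x_1),\ x_3+\alpha_2(x_2)\big).$$
Here $\alpha_1(s)=\alpha_2(s)=s$ for $s\ge0$, while $\alpha_1(s)=s^2$ and $\alpha_2(s)=-s^2$ for $s<0$. Then
$$\partial_C\langle\lambda,h\rangle(0)=\{(\lambda_1s_1,\ \lambda_2s_2,\ \lambda_1+\lambda_2):\ s_1,s_2\in[0,1]\},\tag{10}$$
and the Michel-Penot subdifferential is the same set. The KKT conditions force $\lambda_1,\lambda_2\ge1$ and $\lambda_1+\lambda_2=2$. Hence $\Lambda(0)=\{(1,1)\}$.

We have $F+h_1+h_2\ge|x|^2$ for $|x|\le1$. So $0$ is a strict local solution and $(1,1)$ is attainable. By Theorem 3.8, (CQ3) holds and $v$ is Lipschitz near $0$.

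On the other hand, $\lambda=(1,-1)$ violates (N). At the points $(-s,-s,0)$, as $s\downarrow0$, we have $\lambda_jh_j>0$ for $j=1,2$ and $\nabla\langle\lambda,h\rangle\to0$. Thus quasinormality [23] fails. The error bound fails too: feasible points have $x_2\ge0$, whereas $|h(0,-s,0)|=s^2$.

With the same constraints and the objective $F=|x|^2$, the multiplier set is the line spanned by $(1,-1)$. Therefore no condition on the constraints alone is equivalent to nonemptiness and boundedness of $\Lambda(\bar x)$.

**Example 3.11.** Keep $S$ and the first objective of Example 3.10. Let $\alpha(s)$ be the measure of $(-\infty,s]\cap\bigcup_{\nu\ge1}[2^{-\nu},2^{-\nu}+16^{-\nu}]$, so that $0\le\alpha(s)\le2s^4$ and $\partial_C\alpha(0)=[0,1]$. Put
$$h(x)=\big(x_3+\alpha(x_1)+x_1^2+x_2^2,\ \ x_3+\alpha(x_2)\big).$$
For $|x|\le\frac12$ we have $h_1-h_2\ge(x_1^2+x_2^2)/2$. Thus $0$ is an isolated feasible point, and hence a strict local solution. Formula (10) still holds, so again $\Lambda(0)=\{(1,1)\}$.

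However, $h(x)=u$ has no solution in this ball when $u_1<u_2$. Hence (i)-(iv) all fail. The word "attainable" cannot be omitted from (ii). Moreover, comparison with Example 3.10 shows that no condition on the Clarke subdifferentials at $\bar x$ can replace (CQ3) in Theorem 3.8(d).

**Example 3.12.** Let $S=\mathbb R^2$, $F(x)=x_1$ and
$$h(x)=\max\{-x_1^+,\min\{x_2,x_1^+\}\}+|x|^2 .$$
Nonzero feasible points have $x_1>0$, so $0$ is a strict solution. Since $h(t/2,\pm t/2)=\pm t/2+t^2/2$, the intermediate value theorem gives (CQ3) with $b=1/4$. Here $\partial_Ch(0)=co\{(1,0),(-1,0),(0,1)\}$ and $\Lambda(0)=\{\lambda:|\lambda|\ge1\}$.

The points $(-s,0)$ show that $v(s^2)\le-s$, so the problem is not calm. Hence Theorem 3.8(a) reaches beyond calm problems, and boundedness cannot be dropped from (d).

The set $\{0\}\times[0,1]$ is both an upper and a lower semi-regular convexificator of $h$ at $0$, but it admits no multiplier. Thus the Michel-Penot subdifferential in (a) cannot be replaced by an arbitrary semi-regular convexificator.

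**Example 3.13.** Let $F(x)=x_1$, $h(x)=x_2$ and
$$S=\{x\in\mathbb R^2:\ x_1\ge0\ \text{ or }\ |x_2|\ge x_1^2\}.$$
The origin is a strict solution. Both conditions of Definition 3.1 hold, because $S$ contains the $x_2$-axis. But $N^C(S,0)=\{0\}\times\mathbb R$, so $\Lambda(0)=\emptyset$. Thus the interior assumption in (H) is needed.

If instead $S$ is the plane without the open negative $x_1$-axis, then $T^C(S,0)=\mathbb R^2$ and (CQ2) holds, while again $\Lambda(0)=\emptyset$. Thus closedness of $S$ cannot be dropped, here or in [1, Theorem 2.4].

**Remark 3.14.** In Gauvin's theorem, information about one objective yields a property of the constraints that serves all objectives. Theorem 3.8 keeps this feature. Suppose that, for one objective, a bounded component of $\Lambda(\bar x)$ contains an attainable multiplier. Then (CQ3) holds with some constant $b$. Every other objective satisfying (H), with the same constraints and constraint convexificators, then has a multiplier with $|\lambda|\le\ell/b$, where $\ell$ is computed for that objective. Whenever its multiplier set is bounded, each of its models has a Lipschitz value function near $0$.

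## References

[1] Ansari Ardali, A. (2015), Boundedness of KKT multipliers in fractional programming problem using convexificators, *Iranian J. Oper. Res.*, 6(1), 79-91.

[2] Ansari Ardali, A., Movahedian, N. and Nobakhtian, S. (2017), Convexificators and boundedness of the Kuhn-Tucker multipliers set, *Optimization*, 66, 1445-1463.

[3] Bai, K. and Ye, J.J. (2022), Directional subdifferential of the value function, arXiv:2211.12597.

[4] Chang, K.C. (1981), Variational methods for non-differentiable functionals and their applications to partial differential equations, *J. Math. Anal. Appl.*, 80, 102-129.

[5] Clarke, F.H. (1983), Optimization and Nonsmooth Analysis, Wiley, New York.

[6] Dutta, J. and Chandra, S. (2004), Convexifactors, generalized convexity and vector optimization, *Optimization*, 53, 77-94.

[7] Fan, K., Glicksberg, I. and Hoffman, A.J. (1957), Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.*, 8, 617-622.

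[8] Gauvin, J. (1977), A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, *Math. Program.*, 12, 136-138.

[9] Halkin, H. (1974), Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control*, 12, 229-236.

[10] Hurewicz, W. and Wallman, H. (1941), Dimension Theory, Princeton University Press, Princeton.

[11] Ioffe, A.D. (1993), A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, *Math. Program.*, 58, 137-145.

[12] Jeyakumar, V. and Luc, D.T. (1999), Nonsmooth calculus, minimality, and monotonicity of convexificators, *J. Optim. Theory Appl.*, 101, 599-621.

[13] Jourani, A. (1994), Constraint qualifications and Lagrange multipliers in nondifferentiable programming problems, *J. Optim. Theory Appl.*, 81, 533-548.

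[14] Krasnosel'skii, M.A. and Zabreiko, P.P. (1984), Geometrical Methods of Nonlinear Analysis, Springer, Berlin.

[15] Michel, P. and Penot, J.P. (1992), A generalized derivative for calm and stable functions, *Differential Integral Equations*, 5, 433-454.

[16] Nguyen, V.H., Strodiot, J.J. and Mifflin, R. (1980), On conditions to have bounded multipliers in locally Lipschitz programming, *Math. Program.*, 18, 100-106.

[17] Pappalardo, M. (1992), Error bounds for generalized Lagrange multipliers in locally Lipschitz programming, *J. Optim. Theory Appl.*, 73, 205-210.

[18] Rabinowitz, P.H. (1971), Some global results for nonlinear eigenvalue problems, *J. Funct. Anal.*, 7, 487-513.

[19] Remmert, R. (1998), Classical Topics in Complex Function Theory, Springer, New York.

[20] Rockafellar, R.T. (1979), Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, *Nonlinear Anal.*, 3, 145-154.

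[21] Rockafellar, R.T. (1982), Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming, *Math. Program. Study*, 17, 28-66.

[22] Rockafellar, R.T. and Wets, R.J-B. (1998), Variational Analysis, Springer, Berlin.

[23] Ye, J.J. and Zhang, J. (2013), Enhanced Karush-Kuhn-Tucker condition and weaker constraint qualifications, *Math. Program.*, 139, 353-381.
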